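# A COUNTING PROOF OF THE FACTOR 2 FOR THE k-CENTER PROBLEM

Claude

*Autonomous unpublished manuscript*

Hochbaum and Shmoys proved that the k-center problem with triangle inequality can be approximated within a factor of 2 in $O(|E|\log|E|)$ time. We derive this from one observation: until the guarantee is met, each new center finishes covering another optimal cluster. Applied to the known farthest-first algorithm, this gives a one-paragraph proof, with running time $O(k|V|)$. The same count proves the theorem for the Hochbaum–Shmoys algorithm itself, with its boundary cases made precise. Neither proof constructs a set of mutually distant vertices or a lower bound on the optimum. The counting device is known from other clustering problems, and the saving over the shortest textbook proof is small.

**1. Introduction.** Let $G=(V,E)$ be a complete undirected graph with $n\ge 2$ vertices and $m$ edges. Throughout, the weights $w(u,v)$ are nonnegative and symmetric, $w(v,v)=0$, and the triangle inequality holds. The cost of a nonempty set $S\subseteq V$ is

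$$w(S)=\max_{v\in V}\ \min_{s\in S} w(s,v).$$

Given $1\le k\le n$, the k-center problem asks for a cheapest set of at most $k$ vertices. In running times, reading or comparing weights takes unit time.

The main theorem of Hochbaum and Shmoys [HS] finds a solution of at most twice the optimal cost in $O(m\log m)$ time. No smaller factor is attainable in polynomial time unless $P=NP$ [HN]. Their proof passes through squared graphs, strong stable sets and weak linear programming duality.

The simplest earlier proofs known to us analyze the farthest-first algorithm of Gonzalez [G] and Dyer and Frieze [DF]. The usual one appends a $(k+1)$st vertex to the output $S$, shows that the resulting vertices are pairwise at least $w(S)$ apart, and places two of them in one optimal cluster. Williamson and Shmoys [WS, §2.2] distinguish two cases, according to whether some optimal cluster receives two centers. The machine-checked proof in [ENRS, §6] maintains the invariant that either the centers are pairwise far apart or the guarantee already holds.

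We compare no two chosen centers. We only count the optimal clusters that still contain a poorly served vertex. Aggarwal, Deshpande and Kannan [ADK] use such a count for k-means. The closest argument we know is that of Ding, Yu and Wang [DYW], who count the optimal clusters hit by a randomized farthest-first algorithm for k-center with outliers. Our proof may be viewed as a deterministic, outlier-free form of theirs. We claim neither the algorithms nor the device as new.

The proof is complete in §§2 and 3. Since the theorem of [HS] is stated for a particular algorithm, §4 proves it for that algorithm too. No outside result is used.

**2. Optimal clusters.** Fix an optimal solution $S^*$ and put $r=w(S^*)$. The *clusters* are the sets

$$B(c)=\{v\in V \mid w(c,v)\le r\},\qquad c\in S^*.$$

There are at most $k$ of them, and they cover $V$. They may overlap, and they appear only in the analysis.

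**3. The algorithm.** The label $d(v)$ below is always the distance from $v$ to the current set $S$.

*Algorithm Farthest-First* ([G], [DF]). INPUT: $G$, $w$ and $k$. OUTPUT: At most $k$ centers.

```
S := ∅;  d(v) := ∞ for all v ∈ V
repeat k times
    choose x with d(x) largest
    S := S ∪ {x}
    d(v) := min{d(v), w(x,v)} for all v ∈ V
output S
```

THEOREM 1. *If the weights satisfy the triangle inequality, Algorithm Farthest-First finds a set $S$ with $|S|\le k$ and $w(S)\le 2r$ in $O(kn)$ time, and hence in $O(m)$ time.*

PROOF. Call a cluster *open* if it contains a vertex with label greater than $2r$. Labels never increase, so a closed cluster stays closed. If any cluster is open at the start of a round, then $d(x)>2r$, so a cluster $B(c)$ containing $x$ is open. The round closes it, because afterwards

$$d(v)\le w(x,v)\le w(x,c)+w(c,v)\le 2r\qquad\text{for all } v\in B(c).$$

After $k$ rounds all clusters are therefore closed, which says that $w(S)\le 2r$. Each round adds at most one center and takes $O(n)$ time. ∎

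**4. The threshold algorithm.** Sort the edges as $e_1,\dots,e_m$ by nondecreasing weight, breaking ties arbitrarily, and write $w_i$ for the weight of $e_i$. Let $N_i(v)$ consist of $v$ and the vertices joined to it by one of $e_1,\dots,e_i$.

*Algorithm Threshold* (Algorithm k-center of [HS]). INPUT: $G$, $w$ and $k$. OUTPUT: At most $k$ centers.

```
if k = n then output V and stop
low := 0;  high := m;  S' := {any one vertex}
while high > low + 1 do
    i := ⌊(low + high)/2⌋;  S := ∅;  T := V
    while T ≠ ∅ do                          {the pass at i}
        choose any x ∈ T;  S := S ∪ {x}
        for all v ∈ N_i(x) do T := T − N_i(v)
    if |S| ≤ k then (high := i;  S' := S) else low := i
output S'
```

We have made three boundary conventions explicit. Neighborhoods contain their own vertex, $S'$ has an initial value, and *low* starts at 0.

The printed algorithm starts *low* at 1. If the loops $(v,v)$ are counted as edges, the proof below covers that start as well, since then $j\ge2$. Without loops the change is needed. For the points $0,1,100$ on a line and $k=2$, starting at 1 returns a single center, of cost at least 99, although $r=1$.

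THEOREM 2 (Hochbaum and Shmoys). *If the weights satisfy the triangle inequality, Algorithm Threshold outputs at most $k$ centers, of cost at most $2r$, in $O(m\log m)$ time.*

PROOF. The case $k=n$ is immediate. Let $k<n$, and let $j$ be the number of edges of weight at most $r$. A vertex outside $S^*$ is joined to $S^*$ by such an edge, so $j\ge1$.

Consider a pass at $i\ge j$, and now call a cluster *open* if it meets $T$. A cluster $B(c)$ containing the chosen vertex $x$ is open. This step closes it permanently, since $c\in N_i(x)$ and $B(c)\subseteq N_i(c)$. The pass therefore chooses at most $k$ vertices. It follows that $\mathit{low}<j$ throughout, and so $\mathit{high}\le j$ at the end.

A pass at any $i$ deletes only vertices within distance $2w_i$ of a chosen vertex. Hence $|S'|\le k$ and $w(S')\le 2w_{\mathit{high}}$ after each update of $S'$. Both also hold initially. Thus the output costs at most $2w_j\le 2r$.

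For the running time, store $T$ as a bit array and the edge indices in an $n\times n$ table. Once $N_i(v)$ has been removed from $T$, no later $x$ in that pass has $v\in N_i(x)$. Each vertex therefore serves at most once as $v$ and at most once as $x$, at a cost of $O(n)$ each time. A pass takes $O(n^2)=O(m)$ time, there are $O(\log m)$ passes, and sorting takes $O(m\log m)$ time. ∎

**5. Summary.** Theorem 1 gives the guarantee of [HS], within its time bound, from one triangle inequality and one decreasing count. It needs none of the four lemmas of that paper, no sorting and no binary search. Compared with the usual analysis of farthest-first, it drops the extra vertex, the proof of pairwise separation, and the conversion of separation into a lower bound on $r$. Each step concerns a single round and a single cluster.

This last gain is a matter of shorter bookkeeping and rests on no new principle. The count is the pigeonhole principle applied one round at a time, and it may well be folklore in this exact form. A reader who regards such rearrangements as the same proof should take ours as matching the simplest known proof, not surpassing it. The usual argument also supplies something that ours omits: $k+1$ vertices that certify the quality of the output.
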